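# An Accelerated Proximal Gradient Method with Convergent Iterates for Nonconvex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Lin extended the accelerated proximal gradient method (APG) to the sum of a smooth nonconvex function and a nonsmooth nonconvex one. Their method has only critical accumulation points and retains the $O(1/k^2)$ rate on convex problems. They did not obtain convergence of the iterates, even under the Kurdyka–Łojasiewicz (KL) property. We show that their iterates can cycle on a semialgebraic problem. We then give a method, also with two proximal mappings per iteration, that keeps both of their guarantees and whose iterates have finite length for every KL objective.

The method also accelerates on nonconvex problems. If the objective is variationally convex at the limit, the KL rate $O(k^{-1/(1-2\theta)})$ improves to $O(k^{-2/(1-2\theta)})$. For a convex loss with the capped-$l_1$ or $l_0$ penalty, an $\varepsilon$-critical point is found in $O(1/\varepsilon)$ iterations instead of $O(1/\varepsilon^2)$. This last bound is global and dimension-free.

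## 1 Introduction

Sparse and low rank models with nonconvex penalties lead to the problem

$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(x),\tag{1}$$

where $f$ is smooth, $g$ is nonsmooth, and neither need be convex. In the convex case, the APG of Beck and Teboulle [2] reduces the objective gap at the rate $O(1/k^2)$. Li and Lin [1] ran a proximal gradient step alongside APG as a *monitor* and kept the better of the two points. They proved that all accumulation points are critical, that the convex rate survives, and that under the KL property the objective values converge at the rates of the proximal gradient method.

Two questions remain from [1]. Its supplement notes that the analysis gives neither convergence of $\{x_k\}$ nor a rate for $\|x_k-x^*\|$. The paper also suggests that local convexity should bring acceleration, but proves acceleration only when $f$ and $g$ are globally convex.

Convergence of the iterates under the KL property is known for descent methods [3, 4, 5] and for inertial methods with restricted momentum [6, 7]. The standard hypothesis of this theory, $F(x_{k+1})\le F(x_k)-a\|x_{k+1}-x_k\|^2$ with a fixed $a>0$, rules out acceleration. Indeed, on $F(x)=\sigma|x|$ it limits each step to $\sigma/a$. With $x_0=R$ and $\sigma=aR/(2k)$, the gap after $k$ steps is at least $aR^2/(4k)$.

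Other momentum methods for nonconvex problems appear in [8, 9]. The methods of [10, 11, 12, 13] adapt to convexity, but need $g$ convex or $F$ weakly convex, which excludes the capped-$l_1$ and $l_0$ penalties. Yang and Li [14] treat separable piecewise convex penalties with a special projection and obtain an eventual $O(1/k^2)$ rate. Convergence of the iterates of the usual APG was recently proved for convex problems [15, 16]. We know of no method for general $g$ with both the $O(1/k^2)$ convex rate and finite length under the KL property.

**Table 1:** Guarantees for problem (1). CP and NCP stand for convex and nonconvex programs.

| Method | Nonsmooth term | $O(1/k^2)$ (CP) | Iterates converge (NCP, KL) |
|---|---|---|---|
| Descent and inertial methods [3, 4, 6] | general | not shown | yes |
| Adaptive methods [10–13] | (weakly) convex | yes, in [11] up to a logarithm | not shown |
| Monotone APG [1] | general | yes | no (Proposition 1) |
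| This paper | general | yes | yes |

We keep the two-track design of [1] and change the monitor. The new monitor tries to take a proximal step of size about $\ell^2/L$ using $O(\ell)$ ordinary steps, and verifies the result. The subgradients it certifies set a margin that an APG point must beat to be accepted. Our contributions are as follows.

1. Under the assumptions of [1], all accumulation points are critical. The convex bound of [1] holds up to a factor arbitrarily close to one (Theorems 1 and 2).
2. Under the KL property the iterates have finite length, with rates for $\|x_k-x^*\|$ (Theorem 3). This is false for the monotone APG of [1] (Proposition 1).
3. Acceleration extends to nonconvex $g$. It holds locally under variational convexity (Theorem 4) and globally for penalties with separated convex pieces (Theorem 5).

## 2 Preliminaries

### 2.1 Basic Assumptions

As in [1], $\nabla f$ is $L$-Lipschitz, $g$ is proper and lower semicontinuous, and $F$ is bounded below and coercive. Theorems 2 and 5 do not use coercivity. For $0<\alpha<1/L$ the set

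$$\operatorname{prox}_{\alpha g}(u)=\operatorname*{argmin}_v\ g(v)+\tfrac1{2\alpha}\|v-u\|^2$$

is nonempty, and the algorithms may use any of its elements. We write $\partial F$ for the limiting subdifferential and call $x$ critical if $0\in\partial F(x)$. We fix $x_0\in\operatorname{dom}g$ and put $\Delta=F(x_0)-\inf F$. The letter $C$ denotes absolute constants.

### 2.2 KL Inequality and Local Convexity

**Definition 1.** $F$ has the KL property at $\bar x$ if there are $\tau>0$ and a continuous concave $\varphi:[0,\tau)\to\mathbb R_+$, of class $C^1$ on $(0,\tau)$ with $\varphi(0)=0$ and $\varphi'>0$, such that

$$\varphi'(F(v)-F(\bar x))\operatorname{dist}(0,\partial F(v))\ge1\tag{2}$$

whenever $\|v-\bar x\|<\tau$ and $0<F(v)-F(\bar x)<\tau$.

Semialgebraic functions have this property with $\varphi(t)=\frac c\theta t^\theta$ for some $\theta\in(0,1]$. If $F$ is constant on a compact set $\Omega$ and has the KL property at each of its points, then a single pair $(\tau,\varphi)$ works with $\operatorname{dist}(v,\Omega)<\tau$ in place of $\|v-\bar x\|<\tau$ [5, Lemma 6].

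**Definition 2.** $F$ has *modulus* $\rho\ge0$ at a critical point $\bar x$ if there is $\tau>0$ such that

$$F(x')\ge F(v)+\langle\xi,x'-v\rangle-\tfrac\rho2\|x'-v\|^2\tag{3}$$

whenever $x'$ and $v$ are within $\tau$ of $\bar x$, $F(v)<F(\bar x)+\tau$, $\xi\in\partial F(v)$ and $\|\xi\|<\tau$.

This is prox-regularity at $\bar x$ for the subgradient $0$ [17]. The case $\rho=0$ is variational convexity [18]. It is weaker than local convexity of $F$, and it asks nothing of $f$ and $g$ separately.

### 2.3 Review of Monotone APG

Let $t_0=0$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. Then $t_k^2-t_k=t_{k-1}^2$ and $t_k\ge(k+1)/2$ for $k\ge1$. Starting from $z_1=x_1=x_0$, the monotone APG of [1] computes

$$\begin{aligned}
y_k&=x_k+\tfrac{t_{k-1}}{t_k}(z_k-x_k)+\tfrac{t_{k-1}-1}{t_k}(x_k-x_{k-1}),\\
z_{k+1}&\in\operatorname{prox}_{\alpha_yg}(y_k-\alpha_y\nabla f(y_k)),\\
v_{k+1}&\in\operatorname{prox}_{\alpha_xg}(x_k-\alpha_x\nabla f(x_k)).
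\end{aligned}\tag{4}$$

It sets $x_{k+1}=z_{k+1}$ if $F(z_{k+1})\le F(v_{k+1})$, and $x_{k+1}=v_{k+1}$ otherwise. A long move can therefore be accepted for an arbitrarily small gain. This can happen forever.

**Proposition 1.** *For every choice of $\alpha_x=\alpha_y>0$ there are a coercive semialgebraic problem (1) on $\mathbb R^4$, with $f=0$, and a starting point for which monotone APG has strictly decreasing objective values and twelve accumulation points.*

All proofs are in the Supplementary Material.

## 3 APG with Convergent Iterates

### 3.1 An Accelerated Monitor

Fix $\alpha=1/(8L)$. Let $\Phi=F+\frac\nu2\|\cdot-\bar w\|^2+\text{const}$ with $0\le\nu\le L$. A *call for $\Phi$ at $q$* computes

$$\begin{gathered}
\hat q=q-\alpha\nabla f(q)-\alpha\nu(q-\bar w),\qquad v\in\operatorname{prox}_{\alpha g}(\hat q),\\
\xi=\nabla f(v)+(\hat q-v)/\alpha,\qquad \zeta=\xi+\nu(v-\bar w).
\end{gathered}\tag{5}$$

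Its *output* is $(v,\xi)$. The vectors $\xi$ and $\zeta$ are Fréchet subgradients at $v$ of $F$ and $\Phi$, respectively.

The monitor works in *rounds*, built from known ingredients. The inner loop is the accelerated iteration of Nesterov [19] and Monteiro and Svaiter [20]. The growing quadratic terms are the recursive regularization of Allen-Zhu [21], in the logarithm-free form of Lan, Ouyang and Zhang [13]. Testing an approximate proximal point and adapting its parameter follows Paquette et al. [11].

---

**Algorithm 1** A round of length $\ell=2^m$ started at $x$

Set $\mu=4L/\ell^2$, $w_0=x$, $\Phi_0=F$, $\nu_0=0$.

1. For $s=1,\dots,m$ (stage $s$):
   - Set $\nu_s=4^{s-1}\mu$, $\ \Phi_s=\Phi_{s-1}+\frac{\nu_s-\nu_{s-1}}2\|\cdot-w_{s-1}\|^2$, and $u_0=v_0=w_{s-1}$.
   - For $i=1,\dots,M_s:=512\ell/2^s$, call for $\Phi_s$ at $q_i=v_{i-1}+\frac2{i+1}(u_{i-1}-v_{i-1})$ to get $v_i,\xi_i,\zeta_i$. Set $u_i=u_{i-1}-\frac{\alpha i}2\zeta_i$.
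   - Set $w_s=v_{M_s}$.
2. Make a final call for $\Phi_m$ at $w_m$.

---

A round makes $512(\ell-1)+1$ calls. We test its outputs by

$$F(v)\le F(x)-\tfrac\mu4\|v-x\|^2,\tag{6}$$

$$\|\xi\|\le3\mu\|v-x\|.\tag{7}$$

The round *succeeds* if its final output satisfies both tests, and *fails* otherwise. In either case its *candidate* $x^+$ is a point of least objective value among $x$ and the outputs satisfying (6).

Conditions (6) and (7) are those of [3], except that $\mu$ may tend to zero. This avoids the obstruction described in Section 1.

### 3.2 The Algorithm

The method keeps a current point $x$, a length $\ell$, and a *record* $e$, which is the smallest subgradient norm certified by a successful round.

---

**Algorithm 2** APG with an accelerated monitor

Choose $\alpha_y\in[\frac1{8L},\frac1L)$ and $\eta\in(0,1]$. Set $x=x_1=z_0=z_1=x_0$, $\ell=1$, $e=\infty$.

For $k=1,2,\dots$:

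1. *APG step.* If
$$F(z_k)\le F(x_0)\quad\text{and}\quad(t_{k-1}-1)\|z_k-z_{k-1}\|\le\|z_k-x_0\|,\tag{8}$$
set $y_k=z_k+\frac{t_{k-1}-1}{t_k}(z_k-z_{k-1})$. Otherwise set $y_k=z_k$. Take $z_{k+1}\in\operatorname{prox}_{\alpha_yg}(y_k-\alpha_y\nabla f(y_k))$.
2. *Monitor step.* If no round is running, start one of length $\ell$ at $x$. Make the next call of the running round. If it is the final call, with output $(v,\xi)$:
   - If the round succeeds and $\xi=0$, stop and return $v$.
   - If $F(x^+)<F(x)$, set $x=x^+$.
   - If the round succeeds and $\|\xi\|>e/2$, double $\ell$. Otherwise set $\ell=\max\{1,\ell/2\}$.
   - If the round succeeds, set $e=\min\{e,\|\xi\|\}$.
3. *Correction.* If
$$F(z_{k+1})+\eta\,e\,\|z_{k+1}-x_0\|\le F(x),\tag{9}$$
set $x=z_{k+1}$. Put $x_{k+1}=x$ and $e_k=e$.

---

A running round keeps its own starting point, also in (6) and (7), even if step 3 changes $x$. An iteration uses two proximal mappings, as (4) does, and three gradients.

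If the algorithm stops, it returns a critical point. **The statements below concern runs that do not stop.**

**Theorem 1.** *The values $F(x_k)$ are nonincreasing, $\{x_k\}$ is bounded, and each of its accumulation points is critical. Moreover, $e_k\le\varepsilon$ once $k\ge C(1+L\Delta/\varepsilon^2)$.*

**Theorem 2.** *Let $f$ and $g$ be convex, let $x^*$ be a minimizer, and put $R=\|x_0-x^*\|$. Then for all $k\ge1$,*

$$F(x_{k+1})-F(x^*)\le\frac{(2+C\eta)R^2}{\alpha_y(k+1)^2},\qquad e_k\le\frac{CLR}{k^2}.$$

The bound in [1] has $2$ in place of $2+C\eta$, and $\eta$ may be as small as we wish. The guard (8) makes the inertial terms square summable, in the spirit of [22]. It is calibrated so that it always holds on convex problems.

### 3.3 Convergence under the KL Assumption

Let $F^*=\lim_kF(x_k)$.

**Theorem 3.** *Suppose that $F$ has the KL property at every critical point. Then*

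$$\sum_k\|x_{k+1}-x_k\|<\infty,$$

*and $x_k$ converges to a critical point $x^*$ with $F(x^*)=F^*$. If $\varphi(t)=\frac c\theta t^\theta$ at $x^*$, then:*

1. *The case $\theta=1$ cannot occur. Thus the algorithm stops in finitely many iterations if $\theta=1$ at all critical points.*
2. *If $\theta\in[\frac12,1)$, both $F(x_k)-F^*$ and $\|x_k-x^*\|$ converge R-linearly.*
3. *If $\theta\in(0,\frac12)$, then $F(x_k)-F^*=O(k^{-\frac1{1-2\theta}})$ and $\|x_k-x^*\|=O(k^{-\frac\theta{1-2\theta}})$.*

The rates for the values have the same order as in [1]. The conclusions about the iterates are the ones that fail in Proposition 1.

### 3.4 Acceleration for Nonconvex Programs

A gradient inequality alone does not permit acceleration in the worst case [23, 24]. A condition at the single point $x^*$ does.

**Theorem 4.** *In the setting of Theorem 3, suppose that $F$ has modulus $\rho$ at $x^*$.*

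1. *If $\rho=0$, then $F(x_k)-F^*=o(1/k^2)$, whatever $\varphi$ is.*
2. *If $\rho=0$ and $\theta\in(0,\frac12)$, then*
$$F(x_k)-F^*=O\big(k^{-\frac2{1-2\theta}}\big),\qquad\|x_k-x^*\|=O\big(k^{-\frac{2\theta}{1-2\theta}}\big).$$
3. *If $\theta=\frac12$, both quantities are $O(\exp(-k/(C\Lambda)))$, where $\Lambda=1+c\sqrt L+c^2\sqrt{L\rho}$.*

Part 2 doubles the exponent of [1, Theorem 3]. For $\theta=\frac12$, the bound of [1] needs at least order $Lc^2$ iterations to gain a constant factor. Part 3 needs order $1+\sqrt{Lc^2}$ whenever $\rho\le1/c^2$. These are the orders attained by restarted methods on convex problems [25]. Algorithm 2 does not know $\theta$, $c$ or $\rho$.

Our last result is global and does not use the KL property. Say that (1) has *$\delta$-separated pieces of modulus $\rho$* if the range of $\operatorname{prox}_{\alpha g}$ is covered by sets $X_i$ such that:

- distinct sets $X_i$ are at distance at least $\delta$;
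- for each $i$ there is $g_i\ge g$, equal to $g$ on $X_i$, for which $f+g_i+\frac\rho2\|\cdot\|^2$ is convex.

**Theorem 5.** *If (1) has $\delta$-separated pieces of modulus $\rho$, then $e_k\le\varepsilon$ once*

$$k\ge C\left(1+\frac{\sqrt{L\Delta}}\varepsilon+\frac\Delta{\delta\varepsilon}+\frac{\sqrt{L\rho}\,\Delta}{\varepsilon^2}\right).$$

The bound depends neither on $n$ nor on the number of pieces. With a single piece ($\delta=\infty$) it has the order known for weakly convex problems [11, 13]. The new point is that concave kinks and jumps of $g$, which destroy weak convexity, add only a term of order $1/\varepsilon$.

## 4 Examples

Let $f$ be convex, for instance a logistic or least squares loss.

**Capped-$l_1$ penalty.** Let $g(x)=\lambda\sum_i\min\{|x_i|,\vartheta\}$. The scalar proximal mapping never returns $\pm\vartheta$, where the penalty has no Fréchet subgradient. If it returns $t\in(0,\vartheta)$, its argument is $t+\alpha\lambda$, and comparison with that argument gives $t\le\vartheta-\alpha\lambda/2$. The negative case is symmetric.

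Put $\delta=\min\{\vartheta,\lambda/(16L)\}$. For $I\subseteq\{1,\dots,n\}$, let $X_I$ consist of the points with $|x_i|\ge\vartheta$ on $I$ and $|x_i|\le\vartheta-\delta$ off $I$. Let $g_I=\lambda\vartheta|I|+\lambda\sum_{i\notin I}|x_i|$. These are $\delta$-separated pieces of modulus $0$. Hence the sparse logistic regression problem of [1] is solved to $\varepsilon$-criticality in $O(1/\varepsilon)$ iterations. Also, $F$ is convex near any limit of the iterates, so Theorem 4 applies with $\rho=0$ whenever Theorem 3 does.

**$l_0$ penalty.** For $g=\lambda\|\cdot\|_0$, the nonzero entries of a proximal point have magnitude at least $\delta=\sqrt{2\alpha\lambda}$. Group these points by their support $I$. Let $g_I$ equal $\lambda|I|$ on vectors supported in $I$, and $+\infty$ elsewhere. Theorem 5 again gives $O(1/\varepsilon)$. Criticality alone is a weak property for this penalty, but by (5) the certified pair satisfies the stronger relation $v\in\operatorname{prox}_{\alpha g}(v-\alpha(\nabla f(v)-\xi))$.

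## 5 Conclusions

An accelerated monitor and an acceptance margin make finite length under the KL property compatible with the convex rate of APG, in the full generality of problem (1). They also give faster rates for classes of nonconvex penalties. The results are theoretical. We assume that $L$ is known and that proximal mappings are exact. The absolute constants are large, and we make no claim about practical speed.

---

# Supplementary Material

## A One Round

In a call (5), the smooth part of $\Phi$ has a $2L$-Lipschitz gradient and $1/\alpha=8L$. Comparing $v$ with an arbitrary $x'$ in the proximal problem gives

$$\Phi(v)+3L\|v-q\|^2\le\Phi(x')+5L\|x'-q\|^2.\tag{10}$$

Also $\|\alpha\zeta-(q-v)\|\le\frac14\|q-v\|$, which implies

$$\|\zeta\|\le10L\|q-v\|,\qquad\langle\zeta,q-v\rangle\ge\tfrac\alpha2\|\zeta\|^2+3L\|q-v\|^2.\tag{11}$$

The first call of every round is a plain proximal gradient step from $x$. By (10), its output satisfies (6) and lowers $F$ by at least $3L\|v-x\|^2$. Together with (11), this shows that **a round of length one always succeeds**.

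Put $D=F(x)-F(x^+)$. By the definition of $x^+$, every output of the round satisfies

$$F(v)+\tfrac\mu4\|v-x\|^2\ge F(x)-D.\tag{12}$$

By (6) and (7), the final output of a successful round satisfies

$$\ell\|\xi\|\le12\sqrt{LD}.\tag{13}$$

**Lemma 1.** *Within one stage, let $h$ be a finite convex function with $\zeta_t\in\partial h(v_t)$ for $1\le t\le i$. Put $A_i=\alpha i(i+1)/4$. Then for every $p$,*

$$A_i\big(h(v_i)-h(p)+3L\|q_i-v_i\|^2\big)+\tfrac12\|u_i-p\|^2\le\tfrac12\|v_0-p\|^2.$$

**Proof** Let $a_t=A_t-A_{t-1}=\alpha t/2$. Then $a_t^2\le\alpha A_t$ and $A_tq_t=A_{t-1}v_{t-1}+a_tu_{t-1}$. Convexity and (11) give

$$\begin{aligned}
A_th(v_t)-A_{t-1}h(v_{t-1})-a_th(p)
&\le A_t\langle\zeta_t,v_t-q_t\rangle+a_t\langle\zeta_t,u_{t-1}-p\rangle\\
&\le\tfrac12\|u_{t-1}-p\|^2-\tfrac12\|u_t-p\|^2-3LA_t\|q_t-v_t\|^2.
\end{aligned}$$

Sum over $t\le i$. ∎

Call a set of outputs *$\rho$-consistent* if (3) holds for each $(v,\xi)$ in the set, with $x'$ equal to $x$ or to any point of the set. For a nonempty such set, define

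$$H(p)=\max_{(v,\xi)}\Big\{F(v)+\langle\xi,p-v\rangle-\tfrac\rho2\|p-v\|^2\Big\}.$$

Let $H_s$ be $\Phi_s$ with $F$ replaced by $H$. If $\rho\le\mu/2$ and $s\ge1$, then:

- $H_s$ is $\nu_s/2$-strongly convex;
- $H_s=\Phi_s$ at the points of the set, and $H_s(x)\le\Phi_s(x)$;
- $\zeta\in\partial H_s(v)$ for each output in the set that came from a call for $\Phi_s$.

**Lemma 2.** *If $\mu\ge2\rho$ and the set of all outputs is $\rho$-consistent, the round succeeds.*

**Proof** We may assume $m\ge1$. Let $p_s$ minimize $H_s$, and put $d=\|x-p_1\|$ and $\gamma=1/64$. Lemma 1 and strong convexity give

$$\tfrac{\nu_s}4\|w_s-p_s\|^2\le\tfrac{16L}{M_s^2}\|w_{s-1}-p_s\|^2.$$

Since $\nu_sM_s^2=512^2L$, this says $\|w_s-p_s\|\le\gamma\|w_{s-1}-p_s\|$.

Next, $H_{s+1}=H_s+\frac{3\nu_s}2\|\cdot-w_s\|^2$. Comparing its values at $p_{s+1}$ and $p_s$ gives $\|w_s-p_{s+1}\|\le\|w_s-p_s\|$. Therefore

$$\|w_s-p_s\|\le\gamma^sd,\qquad\|w_{s+1}-w_s\|\le(1+\gamma)\gamma^sd.$$

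In the final call, $\langle\zeta,v-p_m\rangle\ge0$, so $\langle\zeta,w_m-v\rangle\le\|\zeta\|\gamma^md$. By (11) and $L=4^{m-1}\mu$,

$$\|v-w_m\|\le2\gamma^md,\qquad\|\zeta\|\le16L\gamma^md\le16\gamma\mu d.$$

Summing the increments of $w_s$ gives $\|v-w_s\|\le2\gamma^sd$ for $1\le s\le m$. In particular, $\|v-x\|\ge(1-3\gamma)d$.

Now $\zeta=\xi+\mu(v-x)+\sum_{s=1}^{m-1}3\nu_s(v-w_s)$, so

$$\|\xi+\mu(v-x)\|\le\Big(16\gamma+\frac{6\gamma}{1-4\gamma}\Big)\mu d\le\tfrac\mu2\|v-x\|.$$

This proves (7). It also gives $\langle\xi,x-v\rangle\ge\frac\mu2\|v-x\|^2$, so (3) with $x'=x$ proves (6). ∎

For nonconvex $g$, the outputs could leave the region where (3) holds. The next lemma controls their motion by the decrease achieved in the round.

**Lemma 3.** *Let $\ell\ge2$, $\mu\ge2\rho$ and $V=\sqrt{D/L}$. Suppose that the first $t\ge0$ outputs are $\rho$-consistent. Then each of them lies within $2\sqrt{D/\mu}$ of $x$.*

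*Let $v^-$ be the last of them, or $x$ if $t=0$. The next call, if there is one, has a query $q$ and an output $v$ satisfying*

$$\|q-v^-\|\le4V,\qquad\|v-q\|\le6V,\qquad F(v)\le F(x)+80D.$$

**Proof** Build $H$ from the first $t$ outputs. In each stage, apply Lemma 1 to those outputs with $h=H_s$ and $p=v_0=w_{s-1}$. This gives $\Phi_s(v_i)\le\Phi_s(w_{s-1})=\Phi_{s-1}(w_{s-1})$. By induction on $s$, these values are at most $F(x)$. With (12),

$$F(x)-D+\tfrac\mu4\|v_i-x\|^2\le\Phi_1(v_i)\le\Phi_s(v_i)\le F(x).$$

This proves the first claim.

It also shows that $h(v_0)-h(v_i)\le D$. Lemma 1 now gives

$$\|q_i-v_i\|\le V,\qquad\|u_i-v_0\|\le\sqrt{2A_iD}\le iV.$$

Since $q_i$ is a convex combination of $v_{i-1}$ and $u_{i-1}$, induction on $i$ yields $\|v_i-v_0\|\le iV$. Thus

$$\|q_{i+1}-v_i\|=\tfrac2{i+2}\|u_i-v_i\|\le4V.$$

If the next call starts a stage or is the final call, then $q=v^-$. So $\|q-v^-\|\le4V$ in all cases.

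Let the next call be for $\Phi_s$. Then $\Phi_s(v^-)\le F(x)$, and (10) with $x'=v^-$ gives

$$\Phi_s(v)+3L\|v-q\|^2\le F(x)+80D.$$

Finally, $\Phi_s(v)\ge F(v)$, and $\Phi_s(v)\ge F(x)-D$ by (12). The remaining claims follow. ∎

## B Counting Iterations

Round $j$ starts at iteration $k_j$ from the point $x^j=x_{k_j}$. Denote its parameters by $\ell_j,\mu_j,D_j$ and its final output by $(v^j,\xi^j)$. Then

$$D_j\le F(x^j)-F(x^{j+1}).$$

Failures halve the length, and length one always succeeds, so there are infinitely many successes. By (13), $\xi^j\to0$ along them. Hence $e_k\to0$. The first round strictly lowers $F$, because the algorithm does not stop.

A round lasts between $\ell$ and $512\ell$ iterations, and lengths at most double. Therefore

$$\ell_j\le2k_j,\qquad k_{j+1}\le Ck_j.\tag{14}$$

Call a successful round *slow* if it doubles $\ell$, and *fast* otherwise. Given $\rho\ge0$, call a round *exceptional* if it fails although $\mu\ge2\rho$. For $\rho=L$ there are no exceptional rounds, because $\mu\ge2L$ forces $\ell=1$.

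**Lemma 4.** *Fix $\rho\ge0$, $\varepsilon>0$ and $j_0\ge2$, and put $\varepsilon_i=2^i\varepsilon$ for $i\ge0$. Let $B_i$ be the set of rounds $j\ge j_0$ that begin with record in $(\varepsilon_i,2\varepsilon_i]$. Let $\Delta_i=\sum_{j\in B_i}D_j$, and let $P_i$ be the number of exceptional rounds in $B_i$. Then the record is at most $\varepsilon$ after at most*

$$Ck_{j_0}+C\sum_{i:B_i\ne\emptyset}\left(1+\frac{\sqrt{(P_i+1)L\Delta_i}}{\varepsilon_i}+\frac{\sqrt{L\rho}\,\Delta_i}{\varepsilon_i^2}\right)\tag{15}$$

*iterations.*

**Proof** The union of the $B_i$ is a finite, possibly empty, block of consecutive rounds starting at $j_0$. It suffices to bound the sum of their lengths.

A slow round increases the length by $\ell$. Any other round with $\ell\ge2$ decreases it by $\ell/2$. Telescoping gives

$$\sum\ell_j\le2\ell_{j_0}+3\sum_{\text{slow}}\ell_j+\#\{\text{fast rounds}\}.$$

A fast round at least halves the record, so it is the last round of its $B_i$. The last term is thus at most the number of nonempty $B_i$.

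By (13), a slow round in $B_i$ satisfies

$$\ell_j\le24\sqrt{LD_j}/\varepsilon_i.\tag{16}$$

Split the slow rounds of $B_i$ into maximal consecutive runs. Lengths double along a run, so its total is at most twice its last length.

Suppose a run ends at round $j$ and is followed in $B_i$ by a nonexceptional failure. Then $4L/(2\ell_j)^2<2\rho$, and (16) gives

$$\ell_j\le\sqrt{2\rho/L}\;\ell_j^2\le C\sqrt{L\rho}\,D_j/\varepsilon_i^2.$$

These runs contribute the last term of (15).

There are at most $P_i+1$ other runs. By (16) and the Cauchy–Schwarz inequality, they contribute the middle term. ∎

Take $j_0=2$. By (13), $e_1\le12\sqrt{L\Delta}$, so at most $12\sqrt{L\Delta}/\varepsilon$ of the sets $B_i$ are nonempty. If there are at most $P$ exceptional rounds in total, summing geometric series bounds (15) by

$$C\left(1+\frac{\sqrt{(P+1)L\Delta}}\varepsilon+\frac{\sqrt{L\rho}\,\Delta}{\varepsilon^2}\right).\tag{17}$$

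## C Proofs of the Theorems

### Proof of Theorem 1

Monotonicity holds by construction, and coercivity gives boundedness. The bound on $e_k$ is (17) with $\rho=L$ and $P=0$.

By (8) and coercivity, $\|y_k-z_k\|=O(1/t_k)$. Comparison with $z_k$ in the proximal problem gives

$$F(z_{k+1})+\tfrac12\big(\alpha_y^{-1}-L\big)\|z_{k+1}-y_k\|^2\le F(z_k)+\alpha_y^{-1}\|y_k-z_k\|^2.$$

The last term is summable and $F$ is bounded below. Hence $\|z_{k+1}-y_k\|\to0$. Also, the first output of round $j$ is within $\sqrt{D_j/(3L)}$ of $x^j$, and $D_j\to0$.

For $k_j\le k<k_{j+1}$, the point $x_k$ is either $x^j$ or some $z_i$ with $i>k_j$. So for any accumulation point $\bar x$ there are $\beta\in\{\alpha,\alpha_y\}$ and pairs $(q,v)\to(\bar x,\bar x)$ with $v\in\operatorname{prox}_{\beta g}(q-\beta\nabla f(q))$.

Pass to the limit in the inequality defining $v$, using lower semicontinuity. This gives $\bar x\in\operatorname{prox}_{\beta g}(\bar x-\beta\nabla f(\bar x))$. Fermat's rule yields $0\in\partial F(\bar x)$. ∎

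### Proof of Theorem 2

We first show by induction that (8) always holds. It holds at $k=1$. Assume that it holds through iteration $k$.

Put $U_1=x_0$ and $U_{i+1}=z_i+t_i(z_{i+1}-z_i)$. For convex $f$ and $g$, every $x'$ satisfies [2, Lemma 2.3]

$$2\alpha_y(F(z_{i+1})-F(x'))\le\|y_i-x'\|^2-\|z_{i+1}-x'\|^2.$$

For $p\in\operatorname{dom}g$, take $x'=(1-1/t_i)z_i+p/t_i$. Multiply by $t_i^2$, use convexity, and sum over $i\le k$ to get

$$2\alpha_yt_k^2(F(z_{k+1})-F(p))+\|U_{k+1}-p\|^2\le\|x_0-p\|^2.\tag{18}$$

The choices $p=x_0$ and $p=z_{k+1}$ give the two parts of (8) at $k+1$.

With $p=x^*$, (18) shows that all $U_i$ lie within $R$ of $x^*$. So do their convex combinations $z_i$. Whether or not (9) holds, it follows that

$$F(x_{k+1})-F(x^*)\le\frac{2R^2}{\alpha_y(k+1)^2}+2\eta Re_k.\tag{19}$$

It remains to bound $e_k$. By Lemma 2 with $\rho=0$, every round succeeds. Fix $\varepsilon>0$, put $T=\sqrt{LR/\varepsilon}$, and let $j_0\ge2$ be minimal with $k_{j_0}\ge T$. By (14), $k_{j_0}\le C(1+T)$.

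Applying (19) at the start of $B_i$ gives

$$\Delta_i\le16R\varepsilon+4R\varepsilon_i\le20R\varepsilon_i.$$

The first proximal gradient step moves by at most $2R$, so $e_1\le20LR$ by (11). Thus at most $C(1+T)$ of the sets $B_i$ are nonempty, and (15) is at most $C(1+T)$.

Together with $e_1\le20LR$, this proves $e_k\le CLR/k^2$. Substituting in (19) and using $L<1/\alpha_y$ completes the proof. ∎

### Proof of Theorem 3

*Step 1: the KL inequality.* We have $F(x_k)>F^*$ for all $k$. Otherwise all later $D_j$ would vanish, and by (13) a later success would stop the algorithm.

For a successful round, $F(x^{j+1})\le F(v^j)\le F(x^j)$. These points $v^j$ are therefore bounded, and their values tend to $F^*$. Let $\Omega$ be their set of accumulation points.

By (5), $v^j\in\operatorname{prox}_{\alpha g}(v^j-\alpha(\nabla f(v^j)-\xi^j))$. Along a subsequence converging to $\bar v\in\Omega$, comparison with $\bar v$ gives $\limsup g(v^j)\le g(\bar v)$. With lower semicontinuity and $\xi^j\to0$, we obtain $F(\bar v)=F^*$ and $0\in\partial F(\bar v)$.

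The uniform KL inequality thus applies at $v^i$ for all sufficiently late successes $i$. Since $\varphi'$ is nonincreasing, the gap $r=F(x)-F^*$ at any moment after such a round satisfies

$$\varphi'(r)\,\|\xi^i\|\ge1.\tag{20}$$

The record is positive and tends to zero, so it is eventually set by such a round. Hence $\varphi'(r)\,e\ge1$ eventually.

*Step 2: only finitely many corrections occur.* The closed set $\{F\le F(x_2)\}$ does not contain $x_0$. Let $d_0>0$ be its distance from $x_0$. If a late correction (9) lowers the gap from $r$ to $r'$, then

$$\varphi(r)\ge\varphi(r)-\varphi(r')\ge\varphi'(r)(r-r')\ge\eta d_0.$$

This is impossible for small $r$. So for large $j$, the iterate is constant during round $j$, and $x^{j+1}$ is the candidate of that round.

*Step 3: finite length.* We adapt the summation argument of [3]. Put

$$r_j=F(x^j)-F^*,\qquad\omega_j=\varphi(r_j)-\varphi(r_{j+1}),\qquad b_j=2\sqrt{D_j/\mu_j}.$$

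For large $j$, (6) gives $\|x^{j+1}-x^j\|\le b_j$. For a success we also have $\|v^j-x^j\|\le b_j$ and $\|\xi^j\|\le3\mu_jb_j$.

Let $i$ be the last success before round $j$. Each intervening failure multiplies $\mu$ by four, so $\mu_j\ge4^{j-i-2}\mu_i$. By concavity and (20),

$$\omega_j\ge\frac{D_j}{\|\xi^i\|}\ge\frac{4^{j-i}b_j^2}{192\,b_i}.\tag{21}$$

Consequently $b_j\le2^{-(j-i)}(b_i/2+96\,\omega_j)$.

Sum this over $i_0<j\le J$, where $i_0$ is a late success. Each $b_i$ appears on the right with total coefficient at most $1/2$. Rearranging and letting $J\to\infty$ gives

$$\sum_{j>i_0}b_j\le b_{i_0}+192\,\varphi(r_{i_0+1}).\tag{22}$$

Thus the iterates have finite length. The successful outputs $v^j$ have the same limit $x^*$, so $x^*\in\Omega$.

*Step 4: rates for the values.* We may now use the function $\varphi$ given at $x^*$. If $\theta=1$, then $ce_k\ge1$ eventually, which contradicts $e_k\to0$.

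For $\theta<1$, eventually

$$F(x_{k+1})-F^*\le(ce_k)^{1/(1-\theta)}.\tag{23}$$

For a fixed large $j_0$, it follows that $\Delta_i\le(2c\varepsilon_i)^{1/(1-\theta)}$ in Lemma 4.

Let $\rho$ be any value for which no late round is exceptional. If $\theta<\frac12$, put $\kappa=\frac{1-2\theta}{1-\theta}$. Then (15) is

$$O\big(\varepsilon^{-\kappa/2}+\sqrt\rho\,\varepsilon^{-\kappa}\big).\tag{24}$$

If $\theta=\frac12$, then (15) is at most

$$O(1)+C\big(1+c\sqrt L+c^2\sqrt{L\rho}\big)\log(1/\varepsilon).\tag{25}$$

An exponent $\theta>\frac12$ implies the inequality with exponent $\frac12$ near $x^*$. Taking $\rho=L$ and using (23) proves the stated rates for the values.

*Step 5: rates for the iterates.* After a success $i$, the lengths halve from at most $2\ell_i$ until the next success. By (14), that next success ends by iteration $Ck_i$. Hence, if $i$ is the last success completed before iteration $k$, then $k\le Ck_i$. By (22),

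$$\|x_k-x^*\|\le b_i+192\,\varphi(r_i).\tag{26}$$

In the linear case, use $b_i=\ell_i\sqrt{D_i/L}\le2k_i\sqrt{r_i/L}$. Then (26) decays geometrically, with a rate constant within an absolute factor of that for the values.

In the sublinear case, suppose that $\varphi(r_j)=O(k_j^{-a})$. For consecutive successes $i<j$, (21) and $k_j\le Ck_i$ give

$$(b_jk_j^a)^2\le A\,b_ik_i^a$$

for some constant $A$. So $b_ik_i^a$ is bounded along the successes, and (26) gives $\|x_k-x^*\|=O(k^{-a})$. Take $a=\theta/(1-2\theta)$. ∎

### Proof of Theorem 4

We show that no late round is exceptional. Consider a round $j$ with $\ell_j\ge2$ and $\mu_j\ge2\rho$, and put $V_j=\sqrt{D_j/L}$.

Suppose that its first $t$ outputs satisfy the neighborhood conditions of Definition 2 at $x^*$. For large $j$, the point $x^j$ is within $\tau$ of $x^*$, so these outputs are $\rho$-consistent. By Lemma 3 they lie within $b_j$ of $x^j$, and the next output $(v,\xi)$ satisfies

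$$\|v-x^j\|\le b_j+10V_j,\qquad F(v)\le F(x^j)+80D_j.$$

The center $\bar w$ in (5) is a convex combination of $x^j$ and earlier outputs. So (11) gives

$$\|\xi\|\le\|\zeta\|+L\|v-\bar w\|\le70LV_j+2Lb_j.$$

These bounds do not depend on $t$. Moreover, $b_j\to0$, $D_j\to0$, $x^j\to x^*$ and $F(x^j)\to F(x^*)$. For all large $j$, the next output therefore also satisfies the neighborhood conditions. By induction all outputs are $\rho$-consistent, and the round succeeds by Lemma 2.

Parts 2 and 3 now follow from (23)–(25) with this $\rho$, and from Step 5 above.

For part 1, concavity and (20) give $r\le\varphi(r)/\varphi'(r)\le\varphi(r)\,e$. Thus $\Delta_i=O(\varepsilon_i)$, and Lemma 4 with $\rho=0$ yields $e_k=O(1/k^2)$. Since $\varphi(r)\to0$, the gap is $o(1/k^2)$. ∎

### Proof of Theorem 5

If $z\in\operatorname{prox}_{\alpha_yg}(u)$, then $z\in\operatorname{prox}_{\alpha g}\big(z+\frac\alpha{\alpha_y}(u-z)\big)$, because $\alpha\le\alpha_y$. So every round after the first starts at a point $x$ of some $X_i$.

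Let $(v,\xi)$ be an output with $v\in X_i$. Since $f+g_i\ge F$ with equality at $v$, the vector $\xi$ is a Fréchet subgradient of $f+g_i$ at $v$. Convexity of $f+g_i+\frac\rho2\|\cdot\|^2$ then gives (3) for all $x'\in X_i$. Hence the outputs lying in $X_i$ are $\rho$-consistent.

Suppose that $\ell\ge2$, $\mu\ge2\rho$ and $D<L\delta^2/100$. As long as the outputs stay in $X_i$, Lemma 3 places the next one within $10\sqrt{D/L}<\delta$ of $X_i$. By separation it lies in $X_i$. So all outputs lie in $X_i$, and the round succeeds by Lemma 2.

Each exceptional round therefore has $D\ge L\delta^2/100$. There are at most $P=100\Delta/(L\delta^2)$ of them. Substitute this in (17). ∎

## D Proof of Proposition 1

In this section $\alpha$ denotes the common stepsize in (4). Put $\beta_k=(t_{k-1}-1)/t_k$ for $k\ge2$.

*Construction.* Let $V_i$, $i\in\mathbb Z$, run through the vertices of a regular 12-gon on the unit circle. For $\beta\in[0.6,1]$, the vertex nearest to each of

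$$V_i+\beta(V_i-V_{i-1}),\qquad V_i+\beta(V_{i+1}-V_i)\tag{27}$$

is $V_{i+1}$. This is clear for the second point. For the first, the polar angle measured from $V_i$ has tangent $\beta\sin30^\circ/(1+\beta(1-\cos30^\circ))$, which lies strictly between $\tan15^\circ$ and $1$.

Let $m_1=1$ and $m_k=1+\beta_km_{k-1}$. Since $\beta_k\to1$, we can fix $K$ with $m_{K-1}\ge3$ and $\beta_k\ge0.6$ for all $k\ge K-1$. Define heights by $h_K=0$ and $h_k-h_{k+1}=10m_k$. Let

$$S=\{(V_k,h_k):1\le k<K\}\cup\{(V_i,0):i\in\mathbb Z\}.$$

Set $f=0$. Set $g(p,h,s)=10h/\alpha+s^6$ for $(p,h)\in S$, and $g=+\infty$ otherwise. The proximal mapping sends $(p,h)$ to a nearest point of $S$ to $(p,h-10)$, and acts separately on $s$. Start at $(V_1,h_1,s_0)$ with $s_0$ small.

*The first $K$ iterates.* We claim that for $k\le K$, both $x_k$ and $z_k$ have $S$-component $(V_k,h_k)$. Assume this up to some $k<K$.

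The height of $y_k$, lowered by $10$, is exactly $h_{k+1}$. Distinct heights differ by at least $10$, while the relevant planar distances are at most $4$. So $z_{k+1}$ has $S$-component $(V_{k+1},h_{k+1})$, using (27) when $k=K-1$.

The point $v_{k+1}$ has $S$-component $(V_k,h_k)$ or $(V_{k+1},h_{k+1})$. At $k=K-1$ it is the former, because $m_{K-1}\ge3$. In the former case $z_{k+1}$ is chosen, provided $s_0$ is small enough. In the latter case either choice has the required $S$-component. This proves the claim.

*Rotation.* For $k\ge K$, all iterates have height zero. We claim that if $x_k$ is at the vertex $V_i$, then $v_{k+1}$ is at $V_i$ and $z_{k+1}$ is at $V_{i+1}$. Indeed, by induction the planar part of $y_k$ has the first form in (27) if $z_k$ was chosen, and the second form otherwise. So the iterate advances by one vertex each time $z$ is chosen.

*The point $z$ is chosen infinitely often.* Let $s_k$ be the last coordinate of $x_k$. For each finite pattern of choices, $s_k$ is an analytic function of $s_0$ with derivative $1$ at zero. Avoiding a countable set of values $s_0$, we may assume $s_k\ne0$ for all $k$. Then $F(x_k)$ decreases strictly.

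For $k\ge K$, the last coordinate follows monotone APG for the convex function $s^6$. The one-step inequality in the proof of [1, Theorem 2] (supplement, (70)–(77)) states that

$$2\alpha t_{k-1}^2s_k^6+\big(t_{k-1}\tilde s_k-(t_{k-1}-1)s_{k-1}\big)^2$$

is nonincreasing, where $\tilde s_k$ is the last coordinate of $z_k$. Hence $s_k^6=O(k^{-2})$.

If $z$ were chosen only finitely often, then eventually $s_k=s_{k+1}+6\alpha s_{k+1}^5$. The increments of $s_k^{-4}$ would be bounded, so $s_k^6$ would be at least a positive multiple of $k^{-3/2}$. This is a contradiction.

The accumulation points are therefore exactly the twelve points $(V_i,0,0)$. ∎
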